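\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A velocity-based approach to the stability of\\ emergent circular formation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the stability criterion of Yao, Yao and Hu for constant-speed unicycles in cyclic pursuit under their emergence-oriented control law. The criterion has two parts. The linearization at a circular formation of $n$ agents has $n+1$ zero eigenvalues and a purely imaginary pair; and a connected component of circular formations is locally asymptotically stable if the other $2n-3$ eigenvalues have negative real parts throughout it. We derive both parts from one observation: the velocity of the closed-loop system obeys $n+3$ explicit linear relations. At an equilibrium, these relations produce the $n+3$ critical eigenvalues. Near an equilibrium that meets the spectral condition, they keep the velocity close to the stable subspace, so the speed decays exponentially and the group converges to a single formation. The proof computes no entry of the Jacobian and uses neither a center manifold nor a change of coordinates. The attracting neighborhood has uniform width over each compact part of the component. The original statement asks for one width over the entire component, and examples with two and three agents show that this clause is false in general.
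\end{abstract}

\section{Introduction}
Cyclic pursuit is a standard setting in which to ask how local steering rules organize a group of nonholonomic vehicles. Early studies of unicycles \citep{marshall2004,marshall2006,zheng2009} obtain equally spaced circular formations and decide their stability by linearization. In particular, \citet{marshall2004} observe that the relative coordinates satisfy three constraints, which account for three eigenvalues on the imaginary axis.

More recently, \citet{yao2025} proposed a control law under which every circular formation is an equilibrium, whatever its radius and spacing. Their main theorem identifies $n+3$ eigenvalues on the imaginary axis and reduces the stability of a connected component of equilibria to the other $2n-3$. Their proof establishes the invariance of the constraint manifold, changes coordinates to find the eigenvalues transverse to it, and checks $n+1$ null vectors against the explicit Jacobian. It then computes the dimension of the set of circular formations by an induction in global coordinates, and concludes by center manifold theory. The sequel \citep{yao2027} quotes this criterion and studies the remaining eigenvalues for a particular gain.

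Convergence to a manifold of equilibria is itself a classical subject; see \citet{aulbach1984}. \citet{pruss2009} treat it without center manifolds. To apply their theorem, one verifies that the equilibria form a manifold tangent to the kernel of the linearization and that zero is a semisimple eigenvalue. Their proof then straightens this manifold by the inverse function theorem and estimates the resulting normal form.

We follow the velocity instead of the distance to the equilibria, which makes these steps unnecessary. The general ideas behind this choice are known. Using the squared speed as a Lyapunov function is the method of \citet{krasovskii1963}. Limiting directions of the vector field and finite arc length were used for continua of equilibria by \citet{bhat2003,bhat2010}. The identity for the constraints, \eqref{eq-relations-G} below, is the complex form of identities in \citet{yao2025}, who follow the approach of \citet{marshall2004}. What we add is one linear relation on the velocity for each pursuit link. Together with the three constraints, these $n$ relations determine exactly the invariant subspace that carries the remaining eigenvalues. Our contribution is twofold.

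First, we prove the criterion for every $n\geq2$ and every nonzero gain, using only linear algebra, the Lyapunov matrix equation and basic existence theory for differential equations. The same argument shows that the spectral condition at a single formation makes all nearby solutions converge exponentially to nearby formations.

Second, we correct one quantifier. We prove local asymptotic stability in the sense of neighborhoods (Definition~\ref{def-las}). \citet{yao2025} spell it out as attraction of all states within a fixed distance $\delta$ of the component, although their argument, like ours, gives a radius that depends on the equilibrium. The components are not compact, and we show that a common $\delta$ need not exist.

Section~\ref{sec-problem} recalls the model and its equilibria. Section~\ref{sec-stability} contains the complete proof of the criterion. Section~\ref{sec-cases} presents the two counterexamples to a common $\delta$, and Section~\ref{sec-conclusion} closes the paper. The computation for the second counterexample is deferred to the appendix.

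\section{Problem formulation and preliminaries}\label{sec-problem}
Throughout, $j=\sqrt{-1}$, $\|\cdot\|$ is the Euclidean norm, and $dh$ is the gradient of a function $h$, written as a row. A matrix or polynomial is Hurwitz if all its eigenvalues or roots have negative real parts.

\subsection{Cyclic pursuit model}
Let $n\geq2$ unicycles with positions $z_i\in\mathbb{C}$ and headings $\theta_i$ move by $\dot z_i=ve^{j\theta_i}$ and $\dot\theta_i=\omega_i$, where $v>0$ is fixed. Agent $i$ pursues agent $i+1$ modulo $n$. In the relative coordinates given by $z_{i+1}-z_i=\rho_ie^{j(\theta_i+\alpha_i)}$ and $\beta_i=\theta_i-\theta_{i+1}-\pi \bmod 2\pi$, the motion is
\begin{subequations}\label{eq-model}
\begin{align}
\dot\rho_i&=-v\bigl(\cos\alpha_i+\cos(\alpha_i+\beta_i)\bigr),\label{eq-rho}\\
\dot\alpha_i&=\frac{v}{\rho_i}\bigl(\sin\alpha_i+\sin(\alpha_i+\beta_i)\bigr)-\omega_i,\label{eq-alpha}\\
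\dot\beta_i&=\omega_i-\omega_{i+1}.\label{eq-beta}
\end{align}
\end{subequations}
The control law of \citet{yao2025}, with gain $k\neq0$, is
\begin{equation}\label{eq-control}
\omega_i=\frac{2v}{\rho_i}\sin\alpha_i+\frac{k}{\rho_i}\bigl(\cos\alpha_i+\cos(\alpha_i+\beta_i)\bigr).
\end{equation}
With $\xi=(\rho_1,\alpha_1,\beta_1,\ldots,\rho_n,\alpha_n,\beta_n)$, the closed loop is a smooth system $\dot\xi=\hat f(\xi)$ on $\Omega\coloneqq\{\xi\in\mathbb{R}^{3n}:\rho_i>0\text{ for all }i\}$.

A state describes actual vehicles only if the positions and headings close up around the cycle. For $1\leq i\leq n+1$, put $\gamma_i\coloneqq\sum_{l<i}(\pi-\beta_l)$, the heading of agent $i$ relative to agent $1$. Define
\begin{equation}\label{eq-M}
G\coloneqq\sum_{i=1}^n\rho_ie^{j(\alpha_i+\gamma_i)},\qquad
\sigma\coloneqq\gamma_{n+1},\qquad
\mathcal{M}\coloneqq\{\xi\in\Omega: G=0,\ \sigma\in2\pi\mathbb{Z}\}.
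\end{equation}
This is the constraint set of \citet{yao2025}, in whose notation $G=g_2+jg_1$ and $\sigma=2n\pi-g_3$.

\subsection{Circular formation}
Let $\varepsilon_i\coloneqq2\cos(\alpha_i+\beta_i/2)$. After inserting \eqref{eq-control}, the sum-to-product formulas turn \eqref{eq-rho}--\eqref{eq-alpha} into
\begin{equation}\label{eq-factor}
\dot\rho_i=-v\cos\tfrac{\beta_i}{2}\cdot\varepsilon_i,\qquad
\rho_i\dot\alpha_i=\bigl(v\sin\tfrac{\beta_i}{2}-k\cos\tfrac{\beta_i}{2}\bigr)\,\varepsilon_i .
\end{equation}
The two coefficients of $\varepsilon_i$ never vanish together. Hence $\hat f(\xi)=0$ if and only if all $\varepsilon_i$ vanish and all $\omega_i$ agree, that is,
\begin{equation}\label{eq-equilibrium}
2\alpha_i+\beta_i=\pi \bmod 2\pi\quad\text{and}\quad \frac{\sin\alpha_i}{\rho_i}=s\quad\text{for all $i$ and some $s\in\mathbb{R}$}.
\end{equation}
In that case every agent turns at the rate $2vs$. The circular formations are the points of
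\[
\mathcal{C}\coloneqq\{\xi\in\mathcal{M}:\text{\eqref{eq-equilibrium} holds with }s\neq0\}.
\]
They rotate counterclockwise for $s>0$ and clockwise for $s<0$. For $\bar\xi\in\mathcal{C}$, we write $\bar s$ for its value of $s$, and set $\bar\omega\coloneqq2v\bar s$ and $\hat A\coloneqq D\hat f(\bar\xi)\in\mathbb{R}^{3n\times3n}$. For $\mathcal{K}\subset\mathcal{C}$, we set $\mathcal{U}_\delta(\mathcal{K})\coloneqq\{\xi\in\mathcal{M}:\dist(\xi,\mathcal{K})<\delta\}$.

\begin{definition}\label{def-las}
A connected component $\mathcal{C}^*$ of $\mathcal{C}$ is \emph{locally asymptotically stable} if every neighborhood $\mathcal{V}$ of $\mathcal{C}^*$ in $\mathcal{M}$ contains a neighborhood $\mathcal{U}$ of $\mathcal{C}^*$ in $\mathcal{M}$ such that solutions starting in $\mathcal{U}$ remain in $\mathcal{V}$ for all $t\geq0$ and satisfy $\dist(\xi(t),\mathcal{C}^*)\to0$.
\end{definition}

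\section{Stability analysis}\label{sec-stability}
In this section we find the relations obeyed by the velocity, give a condition under which the speed decays, and combine the two.

\subsection{Linear relations on the velocity}
By \eqref{eq-factor}, $\dot\rho_i$ and $\dot\alpha_i$ are multiples of the same scalar $\varepsilon_i$. To eliminate it, introduce the nowhere vanishing rows
\[
\ell_i\coloneqq\bigl(v\sin\tfrac{\beta_i}{2}-k\cos\tfrac{\beta_i}{2}\bigr)\,d\rho_i+v\rho_i\cos\tfrac{\beta_i}{2}\,d\alpha_i,\qquad 1\leq i\leq n.
\]
Let $L(\xi)$ be the real $(n+3)\times3n$ matrix with rows $\ell_1,\ldots,\ell_n$, $d\sigma$, $\re dG$, $\im dG$.

\begin{lemma}\label{lem-relations}
The following identities hold on $\Omega$:
\begin{subequations}\label{eq-relations}
\begin{gather}
\ell_i\,\hat f=0,\qquad d\sigma\,\hat f=0,\label{eq-relations-l}\\
dG\,\hat f=-j\omega_1G+v(e^{j\sigma}-1).\label{eq-relations-G}
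\end{gather}
\end{subequations}
Consequently, $\mathcal{M}$ is invariant and $L\hat f=0$ on $\mathcal{M}$.
\end{lemma}
\begin{proof}
The first identity is immediate from \eqref{eq-factor}. By \eqref{eq-beta}, $\dot\gamma_i=\omega_i-\omega_1$, and in particular $\dot\sigma=0$. Equations \eqref{eq-rho}--\eqref{eq-alpha} say that $\dot\rho_i+j\rho_i(\dot\alpha_i+\omega_i)=-v\bigl(e^{-j\alpha_i}+e^{-j(\alpha_i+\beta_i)}\bigr)$. Therefore
\[
\frac{d}{dt}\,\rho_ie^{j(\alpha_i+\gamma_i)}=-j\omega_1\rho_ie^{j(\alpha_i+\gamma_i)}+v\bigl(e^{j\gamma_{i+1}}-e^{j\gamma_i}\bigr),
\]
and the sum over $i$ telescopes to \eqref{eq-relations-G}. Along a solution starting in $\mathcal{M}$, we have $e^{j\sigma}=1$ and so $\dot G=-j\omega_1G$, which keeps $G$ at zero.
\end{proof}

\subsection{Decay of the speed}
The next lemma is Krasovskii's argument, with contraction required only in the directions that the velocity can take.

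\begin{lemma}\label{lem-decay}
Let $f$ be a $C^1$ vector field on an open subset of $\mathbb{R}^N$, let $\mathcal{N}$ be an invariant set, and let $\bar\xi\in\mathcal{N}$ be an equilibrium. Let $S$ be an invariant subspace of $A\coloneqq Df(\bar\xi)$ such that $A|_S$ is Hurwitz. Suppose that every accumulation point of $f(\xi)/\|f(\xi)\|$, as $\xi\to\bar\xi$ in $\mathcal{N}$ with $f(\xi)\neq0$, lies in $S$. Then there are $\delta,c,\mu>0$ such that every solution with $\xi(0)\in\mathcal{N}$ and $\|\xi(0)-\bar\xi\|<\delta$ exists for all $t\geq0$ and satisfies
\begin{equation}\label{eq-speed}
\|\dot\xi(t)\|\leq c\,e^{-\mu t}\,\|\xi(0)-\bar\xi\|.
\end{equation}
\end{lemma}
\begin{proof}
The Lyapunov matrix equation gives $\mu>0$ and an inner product on $S$ with $\langle w,Aw\rangle\leq-2\mu|w|^2$ for $w\in S$. Extend it to an inner product on $\mathbb{R}^N$. We may use its norm $|\cdot|$, since the lemma does not depend on the choice of norm. For some closed ball $B$ centered at $\bar\xi$ and contained in the domain of $f$,
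\begin{equation}\label{eq-contraction}
\langle f,Df\,f\rangle\leq-\mu|f|^2\quad\text{on }\mathcal{N}\cap B.
\end{equation}
Otherwise \eqref{eq-contraction} would fail along a sequence in $\mathcal{N}$ tending to $\bar\xi$. Along a subsequence, $f/|f|$ would converge to a unit vector $w\in S$ with $\langle w,Aw\rangle\geq-\mu$, which is impossible.

Let $K$ be a Lipschitz constant of $f$ on $B$. Since $\ddot\xi=Df(\xi)\dot\xi$, \eqref{eq-contraction} shows that, while the solution remains in $B$,
\[
|\dot\xi(t)|\leq e^{-\mu t}|f(\xi(0))|\leq Ke^{-\mu t}|\xi(0)-\bar\xi|,
\qquad\text{hence}\qquad
|\xi(t)-\bar\xi|\leq(1+K/\mu)\,|\xi(0)-\bar\xi|.
\]
For small $\delta$ the last bound is less than the radius of $B$. The solution then never reaches the boundary of $B$, so it exists and obeys these bounds for all $t\geq0$.
\end{proof}

\subsection{Stability of invariant sets}
We can now prove the criterion of \citet{yao2025}.

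\begin{theorem}\label{thm-main}
Consider \eqref{eq-model}--\eqref{eq-control} with $n\geq2$, $v>0$ and $k\neq0$, and let $\mathcal{C}^*$ be a connected component of $\mathcal{C}$.
\begin{enumerate}
\item[(i)] At every $\bar\xi\in\mathcal{C}$, the eigenvalues of $\hat A$ include $n+1$ zeros and the pair $\pm j2v\bar s$. That is,
\[
\det(\lambda I-\hat A)=\lambda^{n+1}\,(\lambda^2+4v^2\bar s^2)\,p_{\bar\xi}(\lambda)
\]
for a polynomial $p_{\bar\xi}$ of degree $2n-3$.
\item[(ii)] If $p_{\bar\xi}$ is Hurwitz at a point $\bar\xi\in\mathcal{C}^*$, then there are $\delta,C,\mu>0$, depending on $\bar\xi$, such that every solution with $\xi(0)\in\mathcal{M}$ and $\|\xi(0)-\bar\xi\|<\delta$ converges to a point $\xi_\infty\in\mathcal{C}^*$, with
\begin{equation}\label{eq-rate}
\|\xi(t)-\xi_\infty\|\leq Ce^{-\mu t}\,\|\xi(0)-\bar\xi\|,\qquad t\geq0.
\end{equation}
\item[(iii)] If $p_{\bar\xi}$ is Hurwitz at every $\bar\xi\in\mathcal{C}^*$, then $\mathcal{C}^*$ is locally asymptotically stable in the sense of Definition~\ref{def-las}. In particular, for every compact $\mathcal{K}\subset\mathcal{C}^*$ there is $\delta>0$ such that
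\begin{equation}\label{eq-tube}
\xi(0)\in\mathcal{U}_\delta(\mathcal{K})\ \Longrightarrow\ \lim_{t\to\infty}\dist(\xi(t),\mathcal{C}^*)=0.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Differentiate \eqref{eq-relations} at $\bar\xi$, where $\hat f=0$, $G=0$ and $e^{j\sigma}=1$. This gives
\[
\ell_i\hat A=0,\qquad d\sigma\,\hat A=0,\qquad dG\,\hat A=-j\bar\omega\,dG+jv\,d\sigma.
\]
The $n+1$ left null vectors $\ell_1,\ldots,\ell_n$ and $d\sigma=-\sum_id\beta_i$ are independent, because they are nonzero and involve disjoint sets of coordinates. The row $u\coloneqq dG-(v/\bar\omega)\,d\sigma$ satisfies $u\hat A=-j\bar\omega u$, and it is nonzero because its $d\rho_1$ coefficient is $e^{j\bar\alpha_1}$. Its conjugate is a left eigenvector for $j\bar\omega$. Since $0$ and $\pm j\bar\omega$ are distinct, we have $n+3$ independent left eigenvectors, and they span the complex row space of $L(\bar\xi)$. Hence
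\[
S\coloneqq\ker L(\bar\xi)
\]
is $\hat A$-invariant of dimension $2n-3$, and (i) holds with $p_{\bar\xi}$ the characteristic polynomial of $\hat A|_S$.

(ii) Since $L\hat f=0$ on $\mathcal{M}$ and $L$ is continuous, every accumulation point of $\hat f/\|\hat f\|$ as $\xi\to\bar\xi$ in $\mathcal{M}$ lies in $S$. So Lemma~\ref{lem-decay} applies with $\mathcal{N}=\mathcal{M}$. Integrating \eqref{eq-speed} over $[t,\infty)$ gives a limit $\xi_\infty$ and the estimate \eqref{eq-rate}. By decreasing $\delta$, we make $\xi_\infty$ as close to $\bar\xi$ as we wish. Then $\xi_\infty\in\mathcal{M}$, as $\mathcal{M}$ is closed in $\Omega$, and $\hat f(\xi_\infty)=\lim\dot\xi(t)=0$.

It remains to place $\xi_\infty$ in $\mathcal{C}^*$. At equilibria in $\mathcal{M}$, the affine functions $2\alpha_i+\beta_i$ and $\sigma$ take values in $\pi\mathbb{Z}$, so their values at $\xi_\infty$ and $\bar\xi$ coincide. Interpolate the angles and $s$ linearly between these two nearby points, and put $\rho_i=\sin\alpha_i/s$. Along this path, \eqref{eq-equilibrium} holds, $e^{j\sigma}=1$ and $\omega_1=2vs\neq0$. Thus \eqref{eq-relations-G} forces $G=0$. The path lies in $\mathcal{C}$, and so $\xi_\infty\in\mathcal{C}^*$.

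(iii) By \eqref{eq-rate}, $\|\xi(t)-\bar\xi\|\leq(1+2C)\|\xi(0)-\bar\xi\|$. Given $\mathcal{V}$, each $\bar\xi\in\mathcal{C}^*$ is therefore the center of an open ball in $\mathcal{M}$ from which solutions stay in $\mathcal{V}$ and converge to points of $\mathcal{C}^*$. Let $\mathcal{U}$ be the union of these balls. Being open, it contains some $\mathcal{U}_\delta(\mathcal{K})$ for each compact $\mathcal{K}\subset\mathcal{C}^*$.
\end{proof}

\begin{remark}
We have treated angles as real numbers. Since the proof is local, the theorem also holds with angles taken modulo $2\pi$. It holds as well with angles normalized to $[-\pi,\pi)$, because no $\alpha_i$ or $\beta_i$ equals $\pi$ modulo $2\pi$ on $\mathcal{C}$. Locality likewise allows us to delete from $\mathcal{M}$ the closed set where non-adjacent vehicles overlap.
\end{remark}

\section{Case studies of the attracting neighborhood}\label{sec-cases}
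The statement in \citet{yao2025} asserts \eqref{eq-tube} with $\mathcal{K}=\mathcal{C}^*$. In this section we show that the spectral condition does not imply this. The obstruction is that very large circles of either orientation approach the same collinear formation. The proof of Theorem~\ref{thm-main} does not depend on this section.

\subsection{Case study: $n=2$}
With two agents, an equilibrium already provides a counterexample.

\begin{proposition}\label{prop-two}
Let $n=2$ and $k<0$, with angles real or taken modulo $2\pi$. There is a component $\mathcal{C}^*$ on which every $p_{\bar\xi}$ is Hurwitz, but for which \eqref{eq-tube} with $\mathcal{K}=\mathcal{C}^*$ fails for every $\delta>0$.
\end{proposition}
\begin{proof}
For each real $a$, the point $\xi^a=(1,a,\pi-2a,1,\pi-a,2a-\pi)$ is an equilibrium in $\mathcal{M}$ with $s=\sin a$. Let $\mathcal{C}^*$ be the component containing $\xi^a$ for $0<a<\pi$. On it, $\bar s>0$ and $\bar\alpha_1+\bar\alpha_2=\pi$. As in \citet{yao2025}, the one remaining eigenvalue is the trace,
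\[
\tr\hat A=\bar s\sum_{i=1}^2(k-2v\cot\bar\alpha_i)=2k\bar s<0.
\]
Now let $a<0$ be small. Since $\sin\alpha_1>0$ on $\mathcal{C}^*$, we have $0<|\sin a|\leq\dist(\xi^a,\mathcal{C}^*)\leq\|\xi^a-\xi^{-a}\|=O(|a|)$. The constant solution $\xi^a$ thus violates \eqref{eq-tube}.
\end{proof}

\subsection{Case study: $n=3$}
One might try to keep a common $\delta$ by normalizing the angles to $[-\pi,\pi)$ before measuring distances, since this separates the two orientations. The next example defeats that convention too. For $n=3$, the regular counterclockwise formations make up the component
\begin{equation}\label{eq-regular}
\mathcal{C}^*=\Bigl\{\xi:\ \alpha_i>0,\ \textstyle\sum_i\alpha_i=\pi,\ \beta_i=\pi-2\alpha_i,\ \rho_i=\sin\alpha_i/s\text{ for some }s>0\Bigr\}.
\end{equation}
For $v=1$ and $k=-2$, \citet{yao2025} verify by the Routh--Hurwitz test, in their case study of three agents, that $p_{\bar\xi}$ is Hurwitz at every point of this component.

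\begin{proposition}\label{prop-three}
Let $n=3$, $v=1$, $k=-2$, and let $\mathcal{C}^*$ be given by \eqref{eq-regular}. For every $\delta>0$, some solution starts in $\mathcal{U}_\delta(\mathcal{C}^*)$ with all $\alpha_i,\beta_i\in(-\pi,\pi)$ and converges to a clockwise circular formation. Its distance to $\mathcal{C}^*$ does not tend to zero, whether the angles are real, taken modulo $2\pi$, or normalized to $[-\pi,\pi)$.
\end{proposition}
See Appendix~\ref{app-three} for the proof.

\section{Concluding remarks}\label{sec-conclusion}
We have derived the stability criterion for emergent circular formation from $n+3$ linear relations on the closed-loop velocity, one for each pursuit link and three for the closure of the cycle. The same relations identify the critical eigenvalues and explain why they do not obstruct convergence. Under the spectral condition, solutions that start near a circular formation converge exponentially to a single formation in its component. How near they must start depends on the formation, and this dependence cannot be removed in general. Deciding where the spectral condition holds is a separate problem, studied for $k=-2v\,\mathrm{sign}(\bar s)$ by \citet{yao2027}.

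\appendix
\section{Deferred proof}
\subsection{Proof of Proposition~\ref{prop-three}}\label{app-three}
We apply Lemma~\ref{lem-decay} at a collinear formation and determine the orientation of the limit to first order.

\emph{Coordinates.} Use the moving frame in which the three positions are $0$, $x+jy$ and $r>0$, and let $\psi_1,\psi_2,\psi_3$ be the headings in this frame. The frame turns at the rate $\nu=(\sin\psi_3-\sin\psi_1)/r$. The state $\eta=(x,r,y,\psi_1,\psi_2,\psi_3)$ therefore obeys the system $\dot\eta=f(\eta)$ given by
\[
\dot x+j\dot y=e^{j\psi_2}-e^{j\psi_1}-j\nu(x+jy),\qquad
\dot r=\cos\psi_3-\cos\psi_1,\qquad
\dot\psi_i=\omega_i-\nu.
\]
We work near the collinear equilibrium $\eta^0=(1,2,0,0,0,0)$. With $a=\arctan\frac{y}{x}$ and $b=\arctan\frac{y}{r-x}$, the corresponding point of $\mathcal{M}$ has
\begin{align*}
(\rho_1,\rho_2,\rho_3)&=(|x+jy|,\ |r-x-jy|,\ r),\\
(\alpha_1,\alpha_2,\alpha_3)&=(a-\psi_1,\ -b-\psi_2,\ \pi-\psi_3),\\
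(\beta_1,\beta_2,\beta_3)&=(\pi+\psi_1-\psi_2,\ \pi+\psi_2-\psi_3,\ -\pi+\psi_3-\psi_1).
\end{align*}
The point corresponding to $\eta^0$ lies in the closure of $\mathcal{C}^*$. To see this, take $(\alpha_1,\alpha_2,\alpha_3)=(\tau,\tau,\pi-2\tau)$ and $s=\sin\tau$ in \eqref{eq-regular}, and let $\tau\downarrow0$.

\emph{Linearization.} The term containing $k$ in \eqref{eq-control} and its differential both vanish at $\eta^0$. The rows and columns of $A=Df(\eta^0)$ that belong to $x$ and $r$ are zero, and the block for $(y,\psi_1,\psi_2,\psi_3)$ is
\[
\frac12\begin{bmatrix}
0&-1&2&-1\\
4&-3&0&-1\\
-4&1&-4&-1\\
0&1&0&1
\end{bmatrix}.
\]
Thus $\det(\lambda I-A)=\lambda^3\bigl(\lambda^3+3\lambda^2+\tfrac92\lambda+2\bigr)$, and the cubic is Hurwitz since $3\cdot\tfrac92>2$. The kernel of $A$ is spanned by the $x$ direction, the $r$ direction and $(0,0,1,2,0,-2)$. It has dimension three, so $A$ is Hurwitz on its range $S$. Moreover, $A$ is injective on the span of the three $\psi$ directions. The linear function
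\[
Q\coloneqq2y+\psi_1+\psi_2+4\psi_3
\]
annihilates every column of $A$, and hence vanishes on $S$.

\emph{Nearby equilibria.} Let $P(\eta)$ be obtained from $\eta$ by replacing $(\psi_1,\psi_2,\psi_3)$ with $(a+b,\,a-b,\,-a-b)$. By the law of sines, $P(\eta)$ satisfies \eqref{eq-equilibrium} with $s=-\sin b/\rho_1$, so it is an equilibrium. Consequently,
\[
f(\eta)=A\bigl(\eta-P(\eta)\bigr)+o\bigl(\|\eta-P(\eta)\|\bigr)\qquad\text{as }\eta\to\eta^0.
\]
The vector $\eta-P(\eta)$ has only $\psi$ components, on which $A$ is injective. It follows that every equilibrium near $\eta^0$ satisfies $\eta=P(\eta)$. It also follows that every accumulation point of $f/\|f\|$ at $\eta^0$ lies in $S$. Hence Lemma~\ref{lem-decay} applies, with $\mathcal{N}$ the whole domain, and $|\dot Q|=o(\|\dot\eta\|)$ as $\eta\to\eta^0$. At the equilibria near $\eta^0$,
\[
Q=2y-2a-4b=\bigl(-4+o(1)\bigr)y,
\]
so $Q<0$ implies $y>0$ and thus $s<0$.

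\emph{The solution.} For small $\epsilon>0$, start at $\eta(0)=\eta^0+\epsilon\,(0,0,-2,-1,0,1)$. Then
\[
\alpha_1,\alpha_2=O(\epsilon),\qquad \alpha_3=\beta_1=\beta_2=\pi-\epsilon,\qquad \beta_3=-\pi+2\epsilon.
\]
All these angles lie in $(-\pi,\pi)$, and $\dist(\xi(0),\mathcal{C}^*)=O(\epsilon)$. By Lemma~\ref{lem-decay}, the trajectory has length $O(\epsilon)$ and converges to an equilibrium. Along it, $Q$ starts at $-\epsilon$ and changes by $o(\epsilon)$. The limit therefore has $Q<0$ and is a clockwise circular formation.

Finally, $\sin\alpha_1(t)$ tends to a negative number, whereas $\sin\alpha_1>0$ on $\mathcal{C}^*$. Since the sine is $1$-Lipschitz and $2\pi$-periodic, the distance to $\mathcal{C}^*$ is eventually bounded away from zero under each of the three conventions. \qed

\end{document}
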